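# A Short Proof of the Robustness Bound for the Local-Global Energy Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-global energy (LGE) prior is a Gibbs distribution over directed acyclic graphs (DAGs), centred on a prior DAG that may contain errors. The main theorem of Scutari et al. (2026) bounds from below the probability that it leaves on the true DAG, and identifies the decay that maximises the bound. We give a shorter, self-contained proof with the same constants. We record each DAG as a set of edits to the prior DAG. Summing over these sets bounds the normalising constant, counting their endpoints bounds the causal part of the energy, and $1+x\leqslant e^x$ gives the best decay. If the Structural Intervention Distance is taken in its original definition, the proof needs no reasoning about paths. We also cover its graphical form, by a direct check of a few lines.

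**MSC2020:** Primary 62H22; secondary 62F15, 62D20.

**Keywords:** Directed Acyclic Graphs, Gibbs Priors, Prior Robustness, Structural Intervention Distance.

## 1 Introduction

Directed acyclic graphs (DAGs) describe both conditional independence (Lauritzen, 1996) and causation (Pearl, 2009). When a DAG is learned from few observations, outside knowledge of its arcs can matter as much as the data. Gibbs priors are a common way of supplying that knowledge, either arc by arc (Imoto et al., 2004; Werhli and Husmeier, 2007) or through broader features of the graph (Mukherjee and Speed, 2008).

Scutari et al. (2026) added causal information to this construction. Their *local-global energy* (LGE) prior penalises departures from a prior DAG through the Structural Hamming Distance (SHD; Tsamardinos et al., 2006) and the Structural Intervention Distance (SID; Peters and Bühlmann, 2015). Their Theorem 3.2 says how much probability the true DAG retains when the prior DAG is wrong at $m$ node pairs.

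Their proof, the only one we know of, has three stages. A lemma verifies the adjustment criterion path by path, and bounds SID through an auxiliary divergence between parent sets. A separate theorem bounds the normalising constant. A concave maximisation then gives the decay.

We shorten all three. The adjustment criterion was developed to compute SID, and an upper bound does not need it: SID was first defined by comparing two formulas, which coincide wherever the parent sets do. After that, one description of a DAG, its *edit set*, gives both of the estimates we need. Section 2 fixes the notation, Section 3 states the result and compares the two proofs, and Section 4 discusses their scope. The complete proofs are in Appendix A of the Supplementary Material, and they invoke no external result.

## 2 Background and Notation

We first recall the two divergences and the prior built from them, and then the earlier ideas that we reuse.

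All DAGs share a set $V$ of $N$ nodes, and $M=N(N-1)$. We write $\Pi_v(\mathcal G)$ for the parents of $v$ in $\mathcal G$, and we count each node among its own descendants. The *prior DAG* $\mathcal G_0=(V,A_0)$ has at least one arc. An unordered node pair has three possible *states*: no arc, or an arc in one of two directions. $\mathsf{SHD}(\mathcal G,\mathcal G_0)$ is the number of pairs whose states in $\mathcal G$ and $\mathcal G_0$ differ.

$\mathsf{SID}(\mathcal G,\mathcal G_0)$ counts ordered pairs $(v,u)$ of distinct nodes, and it has two standard forms. In the *original form* (Peters and Bühlmann, 2015, Definitions 3 and 4), a DAG in which $v$ has parent set $S$ predicts the effect of $v$ on $u$ from a density $p$ by

$$
f_S(x_u\mid x_v)=
\begin{cases}
p(x_u) & \text{if } u\in S,\\[2pt]
\int p(x_u\mid x_v,x_S)\,p(x_S)\,dx_S & \text{if } u\notin S.
\end{cases}
\tag{1}
$$

The pair is counted if $f_{\Pi_v(\mathcal G)}\neq f_{\Pi_v(\mathcal G_0)}$ for some $p$ that is Markov with respect to $\mathcal G_0$.

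Scutari et al. (2026) work with the *graphical form*. Here the pair is counted unless $S=\Pi_v(\mathcal G)$ meets the following conditions in $\mathcal G_0$.

- **(V1)** If $u\in S$, then $u$ is not a descendant of $v$.
- **(V2)** If $u\notin S$, then $S$ contains no descendant of a node, other than $v$, on a directed path from $v$ to $u$.
- **(V3)** If $u\notin S$, then $S$ blocks every path between $v$ and $u$ that is not directed from $v$ to $u$.

A *collider* is an interior node of a path at which two arrowheads meet. A path is *blocked* by $S$ if it has an interior non-collider in $S$, or a collider with no descendant in $S$. The two forms of SID agree (Peters and Bühlmann, 2015, Proposition 6, building on Shpitser et al., 2010). We do not use this equivalence, and treat each form directly.

For a *decay* $\beta\geqslant0$ and a *weight* $w\in[0,1]$, the LGE prior is

$$
\operatorname P(\mathcal G)=\frac{e^{-\beta E(\mathcal G)}}{Z},\qquad
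E(\mathcal G)=w\,\frac{\mathsf{SHD}(\mathcal G,\mathcal G_0)}{|A_0|}+(1-w)\,\frac{\mathsf{SID}(\mathcal G,\mathcal G_0)}{M},
\tag{2}
$$

where $Z$ is the sum of $e^{-\beta E(\mathcal G)}$ over all DAGs on $V$.

The ingredients of our proof have precedents. Peters and Bühlmann (2015) observe in their opening example that equal parent sets give the same formula, and their Proposition 8 bounds SID by $2(N-1)$ when SHD is $1$. That parents satisfy (V1) to (V3) is classical (Pearl, 2009; Shpitser et al., 2010), and our check is a condensed version of the usual argument, which Scutari et al. (2026) also give. Ignoring acyclicity to bound $Z$ comes from Imoto et al. (2004). Product formulas for Hamming models on graphs appear in Banks and Carley (1994) and Lunagómez et al. (2021). The closest relative of our count of edit sets is the count of SHD shells in Appendix B.3 of Scutari et al. (2026).

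## 3 Proposal: Counting Sets of Edits

An *edit* is a node pair together with one of the two states that it does not have in $\mathcal G_0$. The two nodes are its *endpoints*. The set $\mathcal E$ of all edits has $2\binom N2=M$ elements. The *edit set* $F(\mathcal G)\subseteq\mathcal E$ lists the pairs at which $\mathcal G$ departs from $\mathcal G_0$, each with its state in $\mathcal G$. Hence,

$$
F(\mathcal G)\text{ determines }\mathcal G,\qquad |F(\mathcal G)|=\mathsf{SHD}(\mathcal G,\mathcal G_0).
\tag{3}
$$

For instance, let $\mathcal G_0$ be $v_1\to v_2\to v_3\to v_4$, so that there are $12$ edits. Reversing the first arc is a single edit, with endpoints $v_1$ and $v_2$. It leaves the parents of $v_3$ and $v_4$ as they were.

### 3.1 Bounding the Probability of the True DAG

We first isolate the one property of SID that we need (Lemma 3.1), and then combine it with (3) to obtain the bound and the best decay (Theorem 3.2).

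**Lemma 3.1.** *If $\Pi_v(\mathcal G)=\Pi_v(\mathcal G_0)$, then neither form of $\mathsf{SID}(\mathcal G,\mathcal G_0)$ counts any pair $(v,u)$.*

*Proof.* See Appendix A. ∎

Thus, only the endpoints of edits can contribute to SID, and each contributes at most $N-1$ pairs.

**Theorem 3.2** (Scutari et al., 2026). *Let $\mathcal G_T$ be any DAG with $\mathsf{SHD}(\mathcal G_T,\mathcal G_0)=m$. Put $q=\exp\{-\beta w/|A_0|\}$ and $\sigma_m=\min\{1,2m/N\}$. For all $\beta\geqslant0$ and $w\in[0,1]$,*

$$
\operatorname P(\mathcal G_T)\geqslant\exp\left\{-\beta\left[\frac{wm}{|A_0|}+(1-w)\sigma_m\right]-Mq\right\}.
\tag{4}
$$

*For $w>0$, put $m_w=m+(1-w)\sigma_m|A_0|/w$. If $0<m_w\leqslant M$, the right-hand side of (4) has a unique maximiser $\beta^*(m)$, and*

$$
\beta^*(m)=\frac{|A_0|}{w}\log\frac{M}{m_w}
\quad\text{gives}\quad
\operatorname P(\mathcal G_T)\geqslant\exp\left[-m_w\left\{1+\log\frac{M}{m_w}\right\}\right].
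\tag{5}
$$

*Proof.* See Appendix A. ∎

The condition $m_w>0$ is the standing assumption $\mathcal G_T\neq\mathcal G_0$ of Scutari et al. (2026). In the chain above, with $m=1$ and $w=0.6$, we get $m_w=2$, $\beta^*(1)=5\log6$ and $\operatorname P(\mathcal G_T)\geqslant e^{-2}/36$. We add two remarks.

- *The best decay is a maximum likelihood estimate.* For $w>0$, the right-hand side of (4) is $q^{m_w}e^{-Mq}$. This is the Poisson likelihood kernel for $m_w$ events spread over $M$ edits, each occurring at rate $q$. The decay $\beta^*(m)$ sets that rate to $m_w/M$.
- *The theorem implies both of the estimates used to prove it.* At $m=0$, (4) reads $Z\leqslant e^{Mq}$. For $w<1$, combining (4) with $Z\geqslant1$ and $q\leqslant 1$ gives
  $$
  \beta(1-w)\left\{\frac{\mathsf{SID}(\mathcal G_T,\mathcal G_0)}{M}-\sigma_m\right\}\leqslant M\qquad\text{for every }\beta\geqslant 0,
  \tag{6}
  $$
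  which forces $\mathsf{SID}(\mathcal G_T,\mathcal G_0)\leqslant M\sigma_m$. Any proof therefore establishes these two estimates, and what can be simplified is the route to them.

### 3.2 Comparing the Two Proofs

Table 1 lists what happens to each step of the earlier proof.

| Step | Scutari et al. (2026) | This paper |
|---|---|---|
| Nodes with unchanged parents | The adjustment criterion is verified branch by branch. | Immediate in the original form. In the graphical form, everything follows from two sets being disjoint. |
| Number of remaining nodes | An auxiliary divergence is bounded, with reversals treated separately. | $m$ edits have at most $2m$ endpoints. |
| Normalising constant | A separate theorem enlarges the sum to all state assignments and factorises it over pairs. | One sum over the subsets of $\mathcal E$. |
| Best decay | Concavity and a stationary point. | $t+e^{-t}\geqslant1$. |

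*Table 1: The steps of the two proofs of Theorem 3.2.*

The first row is the main saving. Paths and colliders take up the longest part of the earlier proof, and they disappear with the original form of SID. In the third row we give up some precision that the theorem never uses: the earlier intermediate bound $(1+2q)^{M/2}$ is sharper than our $(1+q)^M$, but both are relaxed to $e^{Mq}$.

## 4 Discussion and Conclusions

We have proved the robustness theorem for the LGE prior at full strength, from the definitions and the inequality $1+x\leqslant e^x$. The earlier proof was already elementary, and we keep its division into an energy bound and a bound on $Z$. Our contribution is to remove steps from that argument. We do not offer a new technique or better constants.

The shorter proof also shows how little the result depends on causality. It applies unchanged if SID is replaced by any count of ordered pairs that satisfies Lemma 3.1.

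Some such property is needed. Scutari et al. (2026) mention the distances of Henckel et al. (2024) as possible substitutes for SID, but (4) fails for the ancestor and the optimal adjustment distances. Both vanish at $\mathcal G_0$. Both count $(v,u)$ whenever $u$ descends from $v$ in $\mathcal G_0$ but not in the candidate DAG. Let $\mathcal G_0$ be a chain on $8$ nodes, and obtain $\mathcal G_T$ by deleting its middle arc. Then at least $16$ pairs are counted, whereas $M\sigma_1=14$. For any $w<1$, this contradicts (6) once $\beta$ is large. A prior built on either distance would need its own robustness bound.

## Supplementary Material

### Appendix A: Proofs from Section 3

**Proof of Lemma 3.1.** In the original form, both DAGs put the same set $S=\Pi_v(\mathcal G_0)$ into (1), so their predictions are identical.

For the graphical form, let $K$ be the set of descendants of $v$ in $\mathcal G_0$. By acyclicity, $S\cap K=\varnothing$. This gives (V1) and (V2), which only require $S$ to avoid certain nodes of $K$. For (V3), follow the path from $v$ to its first backward arc $x\leftarrow y$, so that $x\in K$. If $x=v$, then $y\in S$, hence $y\neq u$, and $y$ is an interior non-collider. Otherwise, $x$ is a collider whose descendants all lie in $K$. In both cases, $S$ blocks the path. ∎

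**Proof of Theorem 3.2.** Since SID is non-negative, (2) and (3) give

$$
Z\leqslant\sum_{\mathcal G}q^{|F(\mathcal G)|}\leqslant\sum_{F\subseteq\mathcal E}q^{|F|}=(1+q)^M\leqslant e^{Mq}.
$$

The $m$ edits of $\mathcal G_T$ have at most $\min\{N,2m\}=N\sigma_m$ endpoints, and every other node keeps its parents. By Lemma 3.1,

$$
\mathsf{SID}(\mathcal G_T,\mathcal G_0)\leqslant(N-1)N\sigma_m=M\sigma_m.
$$

Substituting both estimates into (2) gives (4).

For (5), note that $\beta^*(m)\geqslant0$ because $m_w\leqslant M$, and put $t=\{\beta-\beta^*(m)\}w/|A_0|$. Then $q=(m_w/M)e^{-t}$, and the right-hand side of (4) equals

$$
q^{m_w}e^{-Mq}=\exp\left[-m_w\left\{\log\frac{M}{m_w}+t+e^{-t}\right\}\right].
$$

Finally, $t+e^{-t}\geqslant1$, with equality if and only if $t=0$. ∎
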